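\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of the Discounted Bellman Characterization of Maximal Robust Invariant Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we revisit a theorem of Xue and Zhan on switched discrete-time polynomial systems with nonempty disturbance sets. It states that a value function solves a Bellman type equation for every discount factor in $(0,1]$, and that for discount factors in $(0,1)$ it is the only bounded solution and vanishes exactly on the maximal robust invariant set. We prove the whole theorem in a few lines from the fact that the worst case over one step commutes with suprema. A shift of index gives existence, and a single limit gives both uniqueness and nonnegativity. The argument adapts a classical computation of idempotent algebra, and it needs no near-optimal policies, contraction estimate or fixed point theorem. For discount factors in $(0,1)$ the same computation shows that the value iteration converges uniformly from any bounded initial function. Finally, an example shows that uniqueness can fail without discounting or without boundedness.
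\end{abstract}

\section{Introduction}
\label{Int}
Verifying the safety of an uncertain system often comes down to finding the states from which no disturbance can drive it out of a prescribed safe set. These states form the maximal robust invariant set, a basic object of set-theoretic control \cite{bertsekas,blanchini}.

Optimal control offers a way to describe this set by a single function. Xue and Zhan \cite{xz} assign to each state the largest discounted constraint value that the disturbances can produce. For switched discrete-time polynomial systems and a discount factor in $(0,1)$, they show that this function is the only bounded solution to a Bellman type equation and that its zeros form the maximal robust invariant set. They also show that it remains a bounded solution when the discount factor is one.

Their proof first establishes a multi-step dynamic programming principle by splitting and concatenating near-optimal policies. It then rules out a second solution by constructing states along which the gap between two solutions diverges. The shortest treatments of such equations known to us prove instead that the Bellman operator is a contraction. That settles uniqueness, but further arguments are needed to identify the fixed point with the value function, to determine its sign, and to cover the undiscounted case.

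In this paper we show that the contraction step can be left out. The equation has the form $v=\max\{H,Av\}$, where $H$ encodes the constraints and $A$ takes the discounted worst case over one step. As $A$ commutes with suprema, the equation behaves like the linear equation $v=H+Av$, and the value function is its geometric series $\sup_l A^lH$.

The contribution is the resulting proof of \cite[Proposition 1 and Theorem 1]{xz}. It is self-contained, and the only property of the dynamics that it uses is that every state has a successor. For discount factors in $(0,1)$ it also gives the convergence of the value iteration from any bounded initial function \cite[Theorem 2]{xz}.

\subsection*{Related Work}
The theorem we prove is due to Xue and Zhan \cite{xz}; see \cite{xz2} for their later treatment of perturbed nonlinear systems. The contraction method for discounted problems is classical \cite{blackwell}. It has been applied to safety and reach-avoid equations in, e.g., \cite{akametalu,fisac,li}.

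The closest proof is that of Theiler and Kantaros \cite{tk}, who treat systems without disturbances and allow an additional running payoff. They establish a contraction estimate and apply Banach's theorem \cite[Theorem 1]{tk}, expand the fixed point along the unique trajectory \cite[Proposition 2]{tk}, and then determine its sign \cite[Lemma 3]{tk}. For zero payoff their expansion is the disturbance-free case of \eqref{expand} below. We show that the expansion persists under disturbances and, together with a one-line proof of existence, makes the other steps unnecessary.

The idea behind our proof comes from idempotent algebra, and we claim no novelty for it. Solving $x=Ax\oplus b$ by the Kleene star $A^*b$, and studying the other solutions by repeated substitution, is standard there \cite{carre,bcoq,bss}. The corresponding calculus on infinite state spaces is used in \cite{agw}. Our observation is that this computation already contains the whole theorem of \cite{xz}. No result from the cited works is used in the proofs below.

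\textit{Organization of the paper.} Section \ref{Pre} introduces the systems and sets under study. Section \ref{IG} proves the theorem and draws two consequences. Section \ref{ex} tests the hypotheses on an example, and Section \ref{con} concludes.

\section{Preliminaries}
\label{Pre}
This section recalls the setting of \cite{xz}.

\subsection{Problem Description}
We write $\mathbb{N}=\{0,1,2,\ldots\}$. Maxima, suprema and inequalities between functions are understood pointwise.

\begin{definition}
A switched discrete-time polynomial system with disturbances consists of a partition $X_1,\ldots,X_k$ of $\mathbb{R}^n$, nonempty disturbance sets $D_i\subseteq\mathbb{R}^{m_i}$, and polynomial maps $\bm{f}_i:X_i\times D_i\to\mathbb{R}^n$, $i=1,\ldots,k$. Each $X_i$ and $D_i$ is described by finitely many polynomial inequalities. For $\bm{x}\in X_i$ we put $D(\bm{x})=D_i$ and $\bm{f}(\bm{x},\bm{d})=\bm{f}_i(\bm{x},\bm{d})$.
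\end{definition}

Nonemptiness of the disturbance sets is implicit in \cite{xz}. Without it some states could have no trajectory, and the value function would equal $-\infty$ there.

\begin{definition}
A policy $\pi=(\bm{d}_l)_{l\in\mathbb{N}}$ is admissible for $\bm{x}\in\mathbb{R}^n$ if the states $\bm{x}_0=\bm{x}$, $\bm{x}_{l+1}=\bm{f}(\bm{x}_l,\bm{d}_l)$ satisfy $\bm{d}_l\in D(\bm{x}_l)$ for all $l$. Its trajectory is $\bm{\phi}_{\bm{x}}^{\pi}(l)=\bm{x}_l$. The set of policies admissible for $\bm{x}$ is denoted by $\Pi_{\bm{x}}$.
\end{definition}

The safe set is $X=\{\bm{x}\in\mathbb{R}^n\mid h_j(\bm{x})\le 0,\ j=1,\ldots,n_0\}$, where $h_1,\ldots,h_{n_0}$ are polynomials.

\begin{definition}[Maximal Robust Invariant Set]
The maximal robust invariant set is
\[
\mathcal{R}_0=\{\bm{x}\in\mathbb{R}^n\mid \bm{\phi}_{\bm{x}}^{\pi}(l)\in X \text{ for all } l\in\mathbb{N} \text{ and } \pi\in\Pi_{\bm{x}}\}.
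\]
Following \cite{xz}, we call any subset of $\mathcal{R}_0$ a robust invariant set.
\end{definition}

We do not need the assumption made in \cite{xz} that $\mathcal{R}_0$ has an interior point.

\section{Characterizing Robust Invariant Sets}
\label{IG}
Subsection \ref{charac} proves the main theorem. Subsection \ref{AA} treats the value iteration and the inequalities obtained by relaxing the equation.

\subsection{Bellman Equations}
\label{charac}
Fix a discount factor $\alpha\in(0,1]$ and let
\[
H(\bm{x})=\max_{1\le j\le n_0}\frac{h_j(\bm{x})}{1+h_j^2(\bm{x})}.
\]
Then $|H|\le 1/2$ and $X=\{\bm{x}\mid H(\bm{x})\le 0\}$. The Bellman type equation of \cite{xz} is
\begin{equation}
\label{eq}
\min\Big\{\inf_{\bm{d}\in D(\bm{x})}\big(v(\bm{x})-\alpha v(\bm{f}(\bm{x},\bm{d}))\big),\ v(\bm{x})-H(\bm{x})\Big\}=0,\qquad \bm{x}\in\mathbb{R}^n,
\end{equation}
and the value function is
\begin{equation}
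\label{vf}
V(\bm{x})=\sup_{\pi\in\Pi_{\bm{x}}}\ \sup_{l\in\mathbb{N}}\ \alpha^l H(\bm{\phi}_{\bm{x}}^{\pi}(l)).
\end{equation}
In particular $|V|\le 1/2$.

\begin{proposition}
\label{sets}
For $\alpha\in(0,1]$ we have $\mathcal{R}_0=\{\bm{x}\mid V(\bm{x})\le 0\}$.
\end{proposition}
\begin{proof}
The supremum \eqref{vf} is nonpositive exactly when all its terms are, that is, when every $\bm{\phi}_{\bm{x}}^{\pi}(l)$ lies in $X$.
\end{proof}

For a bounded function $v:\mathbb{R}^n\to\mathbb{R}$ define
\[
(Av)(\bm{x})=\sup_{\bm{d}\in D(\bm{x})}\alpha\, v(\bm{f}(\bm{x},\bm{d})),
\]
so that $|A^lv|\le\alpha^l\sup|v|$. The left side of \eqref{eq} equals $v-\max\{H,Av\}$. Hence \eqref{eq} reads
\begin{equation}
\label{fix}
v=\max\{H,Av\}.
\end{equation}
The following lemma only regroups suprema.

\begin{lemma}
\label{regroup}
Let $\alpha\in(0,1]$.
\begin{enumerate}
\item[(a)] $A(\sup_\lambda v_\lambda)=\sup_\lambda Av_\lambda$ for every nonempty, uniformly bounded family $(v_\lambda)$.
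\item[(b)] $V=\sup_{l\in\mathbb{N}}A^lH$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) At $\bm{x}$, both sides equal $\sup_{\bm{d},\lambda}\alpha\,v_\lambda(\bm{f}(\bm{x},\bm{d}))$.

(b) Written out, $(A^lH)(\bm{x})$ is the supremum of $\alpha^lH(\bm{x}_l)$ over all paths $\bm{x}_0=\bm{x}$, $\bm{x}_{i+1}=\bm{f}(\bm{x}_i,\bm{d}_i)$ with $\bm{d}_i\in D(\bm{x}_i)$, $0\le i<l$. Since no disturbance set is empty, these paths are exactly the initial segments of the trajectories from $\bm{x}$. Taking the supremum over $l$ gives \eqref{vf}.
\end{proof}

\begin{theorem}[Xue and Zhan]
\label{main}
For $\alpha\in(0,1]$, the function $V$ is a bounded solution to \eqref{eq}. For $\alpha\in(0,1)$, it is the only bounded solution, it is nonnegative, and $\mathcal{R}_0=\{\bm{x}\mid V(\bm{x})=0\}$.
\end{theorem}
\begin{proof}
By Lemma \ref{regroup},
\begin{equation}
\label{shift}
\max\{H,AV\}=\max\Big\{H,\ \sup_{l\in\mathbb{N}}A^{l+1}H\Big\}=V,
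\end{equation}
so $V$ is a bounded solution.

Let $\alpha<1$ and let $v$ be any bounded solution. Substituting \eqref{fix} into itself repeatedly and using Lemma \ref{regroup}(a), we get
\begin{equation}
\label{expand}
v=\max\{H,AH,\ldots,A^{l-1}H,\ A^lv\},\qquad l\ge 1.
\end{equation}
As $l\to\infty$, the maximum of the first $l$ entries tends to $V$ and the last entry tends to $0$. Thus $v=\max\{V,0\}$. The case $v=V$ shows that $V\ge 0$. Therefore $v=V$, and Proposition \ref{sets} gives $\mathcal{R}_0=\{\bm{x}\mid V(\bm{x})=0\}$.
\end{proof}

\begin{remark}
The usual proof by contraction has three parts: the identification of $V$ as a solution, a Lipschitz estimate for $v\mapsto\max\{H,Av\}$ from which uniqueness is deduced, and an argument for $V\ge0$. Here the first part is the line \eqref{shift}, which also covers $\alpha=1$, where Banach's theorem does not apply. The limit in \eqref{expand} replaces the other two parts. It computes an arbitrary bounded solution directly, so two solutions are never compared.
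\end{remark}

\begin{remark}
The proof uses neither polynomials nor the partition. Theorem \ref{main} therefore holds for any state space, any map $\bm{f}$, any nonempty sets $D(\bm{x})$, and any bounded $H$ with $X=\{\bm{x}\mid H(\bm{x})\le0\}$. This includes the other choices of constraint functions allowed in \cite[Remark 1]{xz}.
\end{remark}

\subsection{Value Iteration and Bellman Inequalities}
\label{AA}
The substitution leading to \eqref{expand} also gives the value iteration in closed form.

\begin{theorem}
\label{iteration}
Let $\alpha\in(0,1)$, let $V_0:\mathbb{R}^n\to\mathbb{R}$ satisfy $|V_0|\le M$, and put $V_{i+1}=\max\{H,AV_i\}$ for $i\in\mathbb{N}$. Then
\[
\sup_{\bm{x}\in\mathbb{R}^n}|V_i(\bm{x})-V(\bm{x})|\le\alpha^i\big(M+\tfrac12\big),\qquad i\ge1.
\]
If $V_0\equiv0$ and $i\ge1$, then $V_i(\bm{x})=V(\bm{x})$ whenever $V(\bm{x})=0$ or $V(\bm{x})>\alpha^i/2$. In this case the iteration is thus exact at each state after finitely many steps, whose number may depend on the state.
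\end{theorem}
\begin{proof}
By induction and Lemma \ref{regroup}(a),
\[
V_i=\max\{H,AH,\ldots,A^{i-1}H,\ A^iV_0\}.
\]
By \eqref{expand}, $V$ is the same maximum with last entry $A^iV$. The two last entries have absolute values at most $\alpha^iM$ and $\alpha^i/2$, which proves the estimate. If $V_0\equiv0$, then $0=A^iV_0\le A^iV\le\alpha^i/2$, so
\[
0\le V_i\le V\le\max\{V_i,\alpha^i/2\}.
\]
The remaining claims follow.
\end{proof}

The semi-definite program of \cite{xz} is derived from the inequalities in the next statement, which recovers \cite[Corollary 1]{xz}.

\begin{corollary}
Let $\alpha\in(0,1]$. Suppose that $u:\mathbb{R}^n\to\mathbb{R}$, bounded or not, satisfies $u(\bm{x})\ge H(\bm{x})$ and $u(\bm{x})\ge\alpha u(\bm{f}(\bm{x},\bm{d}))$ for all $\bm{x}\in\mathbb{R}^n$ and $\bm{d}\in D(\bm{x})$. Then $u\ge V$. Hence $\{\bm{x}\mid u(\bm{x})\le0\}$ is a robust invariant set, and $u\ge0$ if $\alpha<1$.
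\end{corollary}
\begin{proof}
Along any trajectory, $u(\bm{x})\ge\alpha^lu(\bm{\phi}_{\bm{x}}^{\pi}(l))\ge\alpha^lH(\bm{\phi}_{\bm{x}}^{\pi}(l))$. Take the supremum over $\pi$ and $l$, then apply Proposition \ref{sets} and Theorem \ref{main}.
\end{proof}

\section{An Example}
\label{ex}
The following system, which can be analyzed by hand, shows that the restrictions in Theorems \ref{main} and \ref{iteration} are needed.

\begin{example}
Take one location with $f(x,d)=dx^2$ on $\mathbb{R}$, $D_1=[-1,1]$ and $X=\{x\mid x^2-4\le0\}$. The states reachable from $x$ at time $l\ge1$ fill the interval $[-|x|^{2^l},|x|^{2^l}]$, so $\mathcal{R}_0=[-1,1]$.
\begin{enumerate}
\item Uniqueness needs discounting. For $\alpha=1$, every constant $c\ge1/2$ solves \eqref{eq}.

\item Uniqueness needs boundedness. Let $\alpha=1/2$ and $w(x)=\log\max\{1,|x|\}$. Applying the formula defining $A$ to $w$ gives $Aw=w$. The unbounded function $u=\max\{V,w\}$ then satisfies $\max\{H,Au\}=\max\{H,AV,w\}=u$, so it solves \eqref{eq}.

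\item The number of steps in Theorem \ref{iteration} cannot be chosen independently of the state. Let $\alpha<1$, $V_0\equiv0$ and $i\ge1$. If $1<|x|^{2^{i-1}}\le2$, then all trajectories from $x$ stay in $X$ up to time $i-1$, but $x\notin\mathcal{R}_0$. Hence $V_i(x)=0<V(x)$.
\end{enumerate}
\end{example}

\section{Conclusion and Future Work}
\label{con}
In this paper we reproved the characterization of the maximal robust invariant set by the unique bounded solution to a Bellman type equation, for nonempty disturbance sets and discount factors in $(0,1)$. The proof consists of regrouping suprema, shifting an index and taking one limit. Its existence part also holds without discounting.

The argument relies on the one-step operator commuting with suprema. In general this fails when a controller plays against the disturbance, or when values are interpolated on a grid. Contraction arguments remain available in those settings, and it would be interesting to know whether they admit a similar shortcut.

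\end{document}
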